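# Sharp thresholds for the existence of likelihood-based sparse covariance estimates

Claude

*Autonomous unpublished manuscript*

## Summary

When the dimension $p$ exceeds the sample size $n$, the distance-penalized Gaussian likelihood for a sparse covariance matrix has no global optimum. We ask when it has a local one, and find two thresholds. First, no local solution joins a variable to more than $n-1$ others. The sparsity level therefore cannot exceed $p(n-1)/2$, and this bound is attained when $n$ divides $p$. The degree restriction also holds under lasso and folded concave penalties. For a known covariance graph, we show that the sample size at which a local maximum first appears is of the order of the maximum degree, whereas a global maximum requires the size of the largest component. Second, for sample correlation matrices from sparse models with $p/n\to\infty$, the objective has no stationary point until the penalty parameter reaches $\{256/27+o(1)\}p/n$. The constant is sharp, and for fixed $n$ the two thresholds together determine the region of existence to first order.

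*Some key words*: Covariance graph; Distance penalty; Local maximum; Maximum likelihood threshold; Orthogonal representation; Penalized likelihood; Phase transition.

&nbsp;

We study likelihood estimation of a sparse covariance matrix from fewer observations than variables. Xu & Lange (2017, 2022) add to the negative log-likelihood a multiple $\rho/2$ of the squared distance to the matrices with $k$ nonzero off-diagonal pairs. Their method is intended for use when $p>n$, and is designed to avoid the shrinkage caused by the norm penalties of Lam & Fan (2009) and Bien & Tibshirani (2011). Its convergence theory, however, needs a nonsingular sample covariance matrix. For $p>n$ the objective is unbounded below, so the target of the algorithm must be a local minimizer. Whether there is one does not appear to have been examined.

The closest work concerns global optima. Drton et al. (2019) prove that the likelihood of a centred covariance graph model is bounded almost surely if and only if $n$ is at least the size of the largest connected component. Thresholds for sparse precision matrices are studied by Buhl (1993), Uhler (2012) and Gross & Sullivant (2018), but there convexity makes local and global solutions coincide. Zwiernik et al. (2017) describe the local geometry of linear covariance models when $n$ is a large enough multiple of $p$. For singular sample covariances the usual remedy is to add a multiple of the identity; Cibinel et al. (2024) review and develop this approach.

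We show that local solutions obey different laws from global ones. A tridiagonal model, for instance, needs $p$ observations for a global maximum, but has a local maximum with positive probability at $n=3$, and almost surely has none at $n=2$. For an unknown pattern we obtain a sharp upper limit on $k$ and a sharp lower limit on $\rho$. Both obstructions are deterministic and hold over the entire positive definite cone, so they apply to every algorithm and starting point.

## 1. Background and formulation

Write the sample covariance of $n$ independent $N_p(0,\Sigma_0)$ vectors, with $\Sigma_0\succ0$, as $S=XX^T$. Here $X$ is $p\times n$ with rows $x_1^T,\ldots,x_p^T$. Scaling the rows to unit length gives the sample correlation matrix. We say that $X$ is in *general position* if any $n$ rows are linearly independent, which holds almost surely under either scaling.

For $0\le k\le\binom p2$, let $\mathcal C_k$ consist of the symmetric matrices with at most $k$ nonzero entries above the diagonal. On the positive definite cone define

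$$
\mathcal L(\Sigma)=\ln\det\Sigma+\operatorname{tr}(\Sigma^{-1}S),\qquad
f_\rho(\Sigma)=\mathcal L(\Sigma)+\frac\rho2\operatorname{dist}(\Sigma,\mathcal C_k)^2, \tag{1}
$$

with distance in the Frobenius norm $\|\cdot\|_F$. Let $f_\infty$ be the restriction of $\mathcal L$ to $\mathcal C_k$. An unmarked norm is the Euclidean or spectral norm.

If $p>n$, then $f_\rho(S+\kappa I)\to-\infty$ as $\kappa\downarrow0$, for every finite $\rho$. By the theorem of Drton et al. (2019), $f_\infty$ is also almost surely unbounded once $k\ge n$.

### 1·1. *Optimality conditions*

Given $\Sigma\succ0$, put

$$
K=\Sigma^{-1},\qquad Y=KX,\qquad T=YY^T,\qquad M=T-K .
$$

The gradient of $\mathcal L$ is $-M$. Its second differential $H$ satisfies

$$
H(V,V)=2\operatorname{tr}(KVTV)-\operatorname{tr}(KVKV). \tag{2}
$$

Substituting $K=T-M$ and polarizing gives

$$
H(U,V)=\operatorname{tr}(TUTV)-\operatorname{tr}(MUMV). \tag{3}
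$$

For a graph $G$ on $\{1,\ldots,p\}$, let $\mathcal S_G$ be the space of symmetric matrices supported on its edges and the diagonal. Let $\Pi$ and $\Pi^\perp$ project onto $\mathcal S_G$ and its orthogonal complement.

Suppose that $G$ has exactly $k$ edges, placed at $k$ off-diagonal pairs of $\Sigma$ of largest magnitude, with ties broken arbitrarily. Then $\mathcal L+\frac\rho2\|\Pi^\perp(\cdot)\|_F^2$ majorizes $f_\rho$ and equals it at $\Sigma$. A local minimizer of $f_\rho$ therefore satisfies

$$
M=\rho\,\Pi^\perp\Sigma, \tag{4}
$$

$$
H(V,V)+\rho\|\Pi^\perp V\|_F^2\ge0\quad\text{for all symmetric }V. \tag{5}
$$

As in Xu & Lange (2022), we call $\Sigma$ *stationary* if (4) holds for some such $G$.

## 2. Existence of local solutions

### 2·1. *The sparsity level*

Our first result covers a known pattern, the distance penalty and the usual norm penalties. All proofs not given in the text are in the Appendices.

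**Theorem 1.** *Let $p>n$ and let $X$ be in general position.*

*(a) If $\mathcal L$ has a local minimizer on $\mathcal S_G$, then $G$ has maximum degree at most $n-1$.*

*(b) Let $\Sigma$ be a local minimizer of $f_\rho$ for some $0<\rho\le\infty$, or of $\mathcal L(\Sigma)+\sum_{i<j}\phi_{ij}(|\Sigma_{ij}|)$ with each $\phi_{ij}$ concave on $(0,\infty)$. Then its selected graph has maximum degree at most $n-1$. For $f_\rho$ this is the $k$-edge graph of §1·1, and otherwise it is the support of $\Sigma$. In particular, $f_\rho$ has no local minimizer if $k>p(n-1)/2$.*

*(c) Let $r$ be the remainder of $p$ on division by $n$, and suppose that no entry of $S$ is zero. If $k\le\{p(n-1)-r(n-r)\}/2$, then $f_\rho$ has a local minimizer for all sufficiently large $\rho$, including $\rho=\infty$.*

Thus, when $n$ divides $p$, the constrained problem almost surely has a local solution if and only if $k\le p(n-1)/2$.

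The degree bound recalls the fact that a unique lasso solution selects at most $n$ predictors (Tibshirani, 2013), since each row of $\Sigma$ can be updated by a regression on pseudo-variables (Chaudhuri et al., 2007). Those pseudo-variables depend on the estimate, however, and so need not be in general position. Identity (3) lets us work with the data instead. No such bound holds for concentration graphs, where two observations suffice for a star of any size (Buhl, 1993).

### 2·2. *Known patterns*

Define the *local likelihood threshold* $\ell(G)$ as the least $n$ for which $\mathcal L$ has a local minimizer on $\mathcal S_G$ with positive probability. It does not depend on $\Sigma_0$.

Let $\chi(G^2)$ be the least number of colours that distinguish any two vertices at distance one or two. Given an ordering of the vertices, say that $i$ *constrains* $l$ if $i<l$ and either $i$ is adjacent to $l$ or they have a common neighbour $j>i$. Let $w(G)$ be the largest number of vertices constraining one vertex, minimized over orderings. Then $w(G)+1$ is the weak 2-colouring number of Kierstead & Yang (2003).

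**Theorem 2.** *Every graph with maximum degree $\Delta\ge1$ satisfies*

$$
\Delta+1\le\ell(G)\le\min\{\chi(G^2),\ \Delta+w(G),\ 140\Delta\}.
$$

The threshold is therefore of order $\Delta$, whatever the number of variables. It equals $\Delta+1$ for forests and banded patterns, since these have $\chi(G^2)=\Delta+1$. For planar graphs it is at most $\Delta+29$, since their weak 2-colouring number is at most 30 (van den Heuvel et al., 2017). We have not optimized the constant 140.

### 2·3. *The critical penalty*

Theorem 1(c) does not say how large $\rho$ must be. Put

$$
\gamma=\frac pn,\qquad \nu=\frac1p\sum_{i\ne j}S_{ij}^2,\qquad t=\frac1p\operatorname{tr}(\Sigma^{-1}S).
$$

Among the multiples of $\Sigma$, the likelihood is largest at $t\Sigma$. Hence $t$ measures the overall shrinkage of an estimate.

**Theorem 3.** *Let $p>n$ and $0<\rho<\infty$. For every $k$, each stationary point of $f_\rho$ has $t>1$ and*

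$$
\rho\nu\ \ge\ \frac{t^2(\gamma t-1)^2}{t-1}. \tag{6}
$$

*Consequently*

$$
\rho\nu\ge\frac{256}{27}(\gamma-1)^2,\qquad t\ge1+\frac{(\gamma-1)^2}{\rho\nu}. \tag{7}
$$

*If $k=0$, the rows of $X$ have unit length and $X^TX=\gamma I$, then a stationary point exists if and only if (6) holds for some $t>1$.*

*Proof.* Since $T$ is singular, $M\ne0$. Taking the inner product of (4) with $\Sigma$ gives

$$
p(t-1)=\operatorname{tr}(M\Sigma)=\|M\|_F^2/\rho>0 .
$$

The $n\times n$ matrix $X^TKX$ has trace $pt$, so

$$
\operatorname{tr}(MS)=\|X^TKX\|_F^2-pt\ge pt(\gamma t-1)>0.
$$

Because $M$ has zero diagonal, $\{\operatorname{tr}(MS)\}^2\le p\nu\|M\|_F^2$. These three relations give (6). Then (7) follows from $\gamma t-1\ge(\gamma-1)t$ and the fact that $t^4/(t-1)$ has minimum $256/27$ on $t>1$, at $t=4/3$.

For the last assertion, $P=S/\gamma$ is a projection and $\nu=\gamma-1$. Given $t>1$, take

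$$
\Sigma=\frac1tP+\frac{\gamma-1}{t(\gamma t-1)}(I-P).
$$

Then

$$
M=\frac{t(\gamma t-1)}{\gamma-1}(S-I),\qquad \Pi^\perp\Sigma=\frac{t-1}{t(\gamma t-1)}(S-I),
$$

so (4) holds when (6) is an equality. The right side of (6) takes every value from its minimum upward. □

The next theorem shows that the constant $256/27$ is also sharp for random data, and for local minima as well as stationary points. Its only assumption on $\Sigma_0$ is a bound on the chromatic number of its graph. This allows all planar patterns and all patterns of bounded degree, with no conditions on eigenvalues or signal strength.

**Theorem 4.** *Let $S$ be the sample correlation matrix, and let the graph of $\Sigma_0$ have bounded chromatic number. Suppose that $p/n\to\infty$, with $n\ge2$ fixed or growing, and fix $0<\epsilon<1$. The following hold with probability tending to one.*

*(a) For all $k$ and all $\rho\le(256/27-\epsilon)p/n$, the function $f_\rho$ has no stationary point.*

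*(b) Suppose that either $k=0$, or*

$$
p/n^2\to\infty,\qquad k=O(p),\qquad k\le(1-\epsilon)p(n-1)/2 .
$$

*Then for all finite $\rho\ge(256/27+\epsilon)p/n$, the function $f_\rho$ has a strict local minimizer with $\max_i|\Sigma_{ii}-\mu^2|\le\epsilon$, where $\mu\in(3/4,1)$ solves*

$$
\mu^3(1-\mu)=\frac{p}{n\rho}. \tag{8}
$$

For fixed $n$, the conditions $p/n^2\to\infty$ and $k=O(p)$ are automatic. Theorems 1 and 4 then identify the whole region of existence, up to relative error $o(1)$ at its boundary, as

$$
k<\frac{p(n-1)}2,\qquad \rho>\frac{256}{27}\,\frac pn .
$$

Just above the critical penalty, the solution in Theorem 4(b) has variances close to $9/16$, although every sample variance equals one. By (7), and since $\nu/\gamma\to1$ in probability, no stationary point has $t\to1$ unless $\rho n/p\to\infty$.

## 3. Consequences for practice

### 3·1. *Ridge adjustment*

Replacing $S$ by $S+\kappa I$ restores a global minimizer, and one might hope that the choice of a small $\kappa$ is immaterial. Outside the region of existence it is not.

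**Corollary 1.** *Let $p>n$, $\rho<\infty$ and $X$ be in general position. Suppose that $k>p(n-1)/2$ or $\rho\nu<(256/27)(\gamma-1)^2$. If $\Sigma_\kappa$ is any local minimizer of (1) with $S+\kappa I$ in place of $S$, then $\Sigma_\kappa$ has no positive definite cluster point as $\kappa\downarrow0$.*

*Proof.* Along a convergent subsequence we may take $G$ constant. Conditions (4) and (5) pass to a positive definite limit, contradicting Lemma A1 below or Theorem 3. □

### 3·2. *International migration data*

Xu & Lange (2017) analyse $n=11$ residual vectors with about 18,000 country pairs, so $p$ is about 190. Their fit has 6145 zeros, leaving roughly 12,000 pairs. For data in general position, Theorem 1 permits at most $5p<1000$.

A cruder argument does not need general position. If $k>np$, counting dimensions gives a nonzero $V\in\mathcal S_G$ with zero diagonal and $VY=0$. Then $H(V,V)<0$ by (2). Here $np$ is about 2100, so at the reported sparsity level (1) has no local minimizer for any $\rho$. The fit may still predict well, but it cannot be interpreted as a local solution of (1).

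## 4. Discussion

Passing from global to local solutions raises the admissible sparsity level from $n-1$ to about $p(n-1)/2$. For a known pattern, it replaces component size by degree. Under a distance penalty, and in the setting of Theorem 4, these solutions require $\rho$ of order at least $p/n$. Both limits can be computed before fitting, from Theorem 1 and (7), and so can restrict a cross-validation grid or set the start of a penalty schedule.

Our results concern existence and not accuracy. Indeed, the minimizers constructed for Theorem 4(b) select only independent pairs, so local optimality alone is no evidence for a selected graph. For $k>0$ outside the growth conditions of that theorem, we have proved only the lower bound on the critical penalty. We also do not know whether $\ell(G)=\Delta+1$ for every graph.

## Appendix 1

### *Proof of Theorem 1*

**Lemma A1.** *Let $X$ be in general position, and let $\Sigma\succ0$ be such that $M$ has zero diagonal. Suppose that either (i) $\Sigma\in\mathcal S_G$ and $H$ is positive semidefinite on $\mathcal S_G$, or (ii) condition (5) holds. Then $G$ has maximum degree at most $n-1$.*

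*Proof.* Suppose that vertex $i$ has at least $n$ neighbours. Since $Y$ has $n$ columns, some $v\ne0$ supported on $i$ and its neighbours satisfies $Y^Tv=0$. Put

$$
u=Kv\ne0,\qquad a=Me_i,\qquad V=e_iv^T+ve_i^T\in\mathcal S_G .
$$

Then $X^Tu=0$, $Tv=0$ and $Mv=-u$. By (3), for every symmetric $U$,

$$
H(U,V)=\operatorname{tr}\{U(au^T+ua^T)\}. \tag{A1}
$$

Since $a_i=0$ and $v^Ta=-u_i$, we get $H(V,V)=-2u_i^2$. Either hypothesis forces $u_i=0$. The relevant semidefinite form then vanishes at $V$, so $V$ lies in its kernel.

Let $J$ be the support of $u$. We claim that $(\Sigma a)_j=0$ for all $j\in J$. In case (ii), (A1) gives $au^T+ua^T=0$, and hence $a=0$. In case (i), it gives $\Pi(au^T+ua^T)=0$. For $j\in J$, entry $(j,j)$ shows that $a_j=0$, and entry $(j,l)$ then shows that $a_l=0$ for each neighbour $l$ of $j$. The claim follows because $\Sigma\in\mathcal S_G$.

Now $\Sigma a=Xy_i-e_i$, where $y_i^T$ is row $i$ of $Y$. As $i\notin J$, we have $x_j^Ty_i=0$ for all $j\in J$. These $x_j$ are linearly dependent because $X^Tu=0$, so by general position they span $\mathbb R^n$. Thus $y_i=0$ and $M_{ii}=-K_{ii}<0$, a contradiction. □

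*Proof of Theorem 1.* Case (i) of the lemma gives (a), and also (b) for $f_\infty$. Case (ii) and (4) give (b) for finite $\rho$. For concave penalties, let $G$ be the support of $\Sigma$, and replace each penalty on an edge by a supporting line. Then $\Sigma$ locally minimizes, on $\mathcal S_G$, the sum of $\mathcal L$ and an affine function of the off-diagonal entries. Case (i) applies again.

For (c), partition the variables into blocks of size $n$ and one block of size $r$. There are $\{p(n-1)-r(n-r)\}/2\ge k$ pairs within blocks. Let $\mathcal B$ be the space of block diagonal symmetric matrices, and let $S_0\succ0$ be the block diagonal part of $S$. On $\mathcal B$ we may replace $S$ by $S_0$ in $\mathcal L$, so its sublevel sets there are compact subsets of the positive definite cone. The set $\mathcal M$ of minimizers over $\mathcal B\cap\mathcal C_k$ is therefore nonempty and compact.

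If a member of $\mathcal M$ had fewer than $k$ edges, every coordinate direction in $\mathcal B$ would be feasible. The likelihood equations would then force it to equal $S_0$, which has at least $k$ edges. So each member has exactly $k$ edges. Hence $\mathcal M$ has a compact neighbourhood $\mathcal N$ in the positive definite cone with $\mathcal N\cap\mathcal C_k\subset\mathcal B$, which settles $\rho=\infty$.

Finally we use the classical penalty argument. Let $\Sigma_\rho$ minimize $f_\rho$ on $\mathcal N$. Its objective value is at most the value of $\mathcal L$ on $\mathcal M$, so every cluster point as $\rho\to\infty$ lies in $\mathcal C_k$ and then in $\mathcal M$. For large $\rho$, the point $\Sigma_\rho$ is thus interior to $\mathcal N$. □

## Appendix 2

### *Proof of Theorem 2*

The lower bound is Theorem 1(a). For the upper bounds we construct unit vectors $x_i\in\mathbb R^n$ that are orthogonal along edges. As in Lovász et al. (1989), the vectors are chosen one at a time.

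For such $X$, the identity matrix is stationary for $\mathcal L$ on $\mathcal S_G$. Let $\Gamma_j$ be the Gram matrix of the vectors at the neighbours of $j$. For $V\in\mathcal S_G$, let $v_j$ list the entries of row $j$ at those neighbours. By (2),

$$
H(V,V)=2\|VX\|_F^2-\|V\|_F^2=\sum_j\{V_{jj}^2+v_j^T(2\Gamma_j-I)v_j\}. \tag{A2}
$$

If this form is positive definite, the implicit function theorem gives a strict local minimizer for all data in an open neighbourhood of $X$. That neighbourhood has positive probability.

For $n=\chi(G^2)$, assign a standard basis vector to each colour. Then every $\Gamma_j=I$, and (A2) is positive definite.

For $n=\Delta+w(G)$, follow an optimal ordering. Choose $x_l$ orthogonal to the vectors of all vertices constraining $l$, which leaves a space of dimension at least $\Delta$. For each neighbour $j<l$, also avoid the span of those $x_i$ with $i$ adjacent to $j$ and $j<i<l$. This is possible because each such span has dimension at most $\Delta-1$.

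Splitting the neighbours of $j$ into earlier and later ones now gives $\Gamma_j=I\oplus\Gamma_j^+$ with $\Gamma_j^+\succ0$. Write $v_j=(v_j^-,v_j^+)$ accordingly. Each edge has one earlier and one later end, so $\sum_j\|v_j^-\|^2=\sum_j\|v_j^+\|^2$. Thus (A2) equals $\sum_j\{V_{jj}^2+2(v_j^+)^T\Gamma_j^+v_j^+\}$, which is positive definite.

The last bound follows from (A2) and the next lemma. We adapt the moving barrier of Spielman & Srivastava (2012), and maintain many barriers at once by a Gaussian measure comparison in the manner of Gluskin (1989). We use the Gaussian correlation inequality (Royen, 2014): a centred Gaussian measure assigns to a finite intersection of closed symmetric convex sets at least the product of their measures.

**Lemma A2.** *There are unit vectors in $\mathbb R^{140\Delta}$, orthogonal along the edges of $G$, such that $\Gamma_j\succ I/2$ for every $j$.*

*Proof.* Put $b_r=3/4-r/(4\Delta)$. Whenever $r$ neighbours of a vertex have been assigned vectors, we require their Gram matrix $\Gamma=BB^T$ to satisfy

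$$
\Gamma\succ b_rI,\qquad \operatorname{tr}(\Gamma-b_rI)^{-1}\le8r. \tag{A3}
$$

This is vacuous for $r=0$, and it implies the lemma because $b_r\ge1/2$.

Consider appending a unit row $x^T$ to $B$, where $r<\Delta$. Put

$$
b=b_{r+1},\quad R=(\Gamma-bI)^{-1},\quad g=8(r+1)-\operatorname{tr}R,\quad Q=B^T(R+R^2/g)B .
$$

Comparing eigenvalues gives $\operatorname{tr}(\Gamma-b_rI)^{-1}-\operatorname{tr}R\ge\operatorname{tr}R^2/(4\Delta)$. Hence $\operatorname{tr}R\le8r$ and $g\ge8+\operatorname{tr}R^2/(4\Delta)$. Therefore $Q\succeq0$ and

$$
\operatorname{tr}Q=r+b\operatorname{tr}R+\frac{\operatorname{tr}R+b\operatorname{tr}R^2}{g}\le r+6r+r+3\Delta\le11\Delta .
$$

Suppose that $x^TQx\le1/8$, and put $z=Bx$. The Schur complement in the enlarged matrix $\Gamma'-bI$ is

$$
s=1-b-z^TRz\ge\frac18+\frac{z^TR^2z}{g}\ge\frac{1+z^TR^2z}{g}>0 .
$$

Block inversion gives $\operatorname{tr}(\Gamma'-bI)^{-1}=\operatorname{tr}R+(1+z^TR^2z)/s\le8(r+1)$. So (A3) is preserved.

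The next vertex must satisfy at most $\Delta$ such inequalities and at most $\Delta$ orthogonality conditions. Let $\xi$ be standard Gaussian in a subspace of dimension $139\Delta$ satisfying the latter. By Markov's inequality, each event $\xi^TQ\xi\le12\Delta$ has probability at least $1/12$. By the correlation inequality, they hold together with probability at least $12^{-\Delta}$. The bound $\operatorname{pr}(\chi_d^2\le d-y)\le\exp\{-y^2/(4d)\}$ of Laurent & Massart (2000) gives

$$
\operatorname{pr}(\|\xi\|^2\le96\Delta)\le e^{-3\Delta}<12^{-\Delta}.
$$

Some $\xi$ thus satisfies all the inequalities and has $\|\xi\|^2>96\Delta$. Take $x=\xi/\|\xi\|$. □

## Appendix 3

### *Proof of Theorem 4*

We first give a deterministic sufficient condition for a local minimizer, and then find a graph that satisfies it.

**Lemma A3.** *Fix an integer $m\ge2$ and $\mu_0\in(3/4,1)$. There are constants $c,C>0$ with the following property. Let $X$ have unit rows, and let $G$ be a disjoint union of cliques of size at most $m$, with $k$ edges in all. Put $D=\Pi S-I$. Suppose that $0<\eta\le c$, that $\eta\le|S_{ij}|\le2\eta$ on every edge, and that*

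$$
\zeta=\|X^TX/\gamma-I\|+\|X^TDX\|/\gamma+\gamma^{-1/2}\le c\eta .
$$

*If (8) holds with $\mu_0\le\mu<1$, then $f_\rho$ has a strict local minimizer with $\max_i|\Sigma_{ii}-\mu^2|\le C\eta$.*

*Proof.* Implied constants depend only on $m$ and $\mu_0$, and $c$ is chosen last. Note that $\rho\ge\gamma\ge\zeta^{-2}$ and $\|D\|\le2m\eta$. Put $\delta=\eta^2+\zeta\le2c\eta$.

For a $p\times n$ matrix $Z$ with rows $z_i^T$, let $\|Z\|_\circ=\max(\max_i\|z_i\|,\gamma^{-1/2}\|Z\|)$. Then $\|X\|_\circ\le2$ and $\|Z\|_\circ\le\|Z\|$. For $U\in\mathcal S_G$ and any $n\times n$ matrix $B$,

$$
\|UZB\|_\circ\le m^{1/2}\|U\|\|B\|\|Z\|_\circ,
$$

$$
\|\Pi(Z\tilde Z^T)\|\le m\|Z\|_\circ\|\tilde Z\|_\circ,\qquad
\|Z^T\tilde Z\|\le\gamma\|Z\|_\circ\|\tilde Z\|_\circ ,
$$

where $\Pi$ extracts the diagonal blocks.

*Step 1: a solution of (4).* The unknowns are $U\in\mathcal S_G$, a symmetric $n\times n$ matrix $B$ and a $p\times n$ matrix $W$, with $\|U\|+\|B\|+\|W\|_\circ\le5m\eta$. Define

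$$
Z=-\mu UX-(1-\mu)XB+W,\qquad Y=(X+Z)/\mu,\qquad \Theta=\mu^2(I+U),
$$

$$
\Omega=\Theta+YY^T/\rho,\qquad \Sigma=\tfrac12\{\Omega+(\Omega^2-4I/\rho)^{1/2}\},\qquad K=\Sigma^{-1}.
$$

The relation $Y=KX$ is not yet imposed. We have $\|Z\|_\circ=O(\eta)$, and for small $c$ the spectrum of $\Omega$ lies in $[1/2,2]$. So $\Sigma$ is well defined, $\|K\|\le4$, and

$$
\Sigma+K/\rho=\Theta+YY^T/\rho. \tag{A4}
$$

Consider the system

$$
\begin{aligned}
F_1&\equiv\mu^2\Pi(YY^T-K)=0,\\
F_2&\equiv\mu^2Y^TY/\gamma-I-B=0,\\
W&=F_3\equiv-\mu UZ-(1-\mu)ZB+KY/\rho .
\end{aligned} \tag{A5}
$$

By (8), (A4) and $F_2=0$,

$$
\Sigma Y-X=\mu(I+U)(X+Z)+(1-\mu)(X+Z)(I+B)-KY/\rho-X=W-F_3 .
$$

A solution of (A5) therefore has $Y=KX$, and (A4) becomes $M=\rho(\Sigma-\Theta)$. Since $F_1=0$, we get $\Theta=\Pi\Sigma$, which is (4).

To solve (A5), first note that $\|F_3\|_\circ=O(\delta)$. Next, $K=\Omega^{-1}+O(1/\rho)$ and

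$$
\Omega^{-1}=\Theta^{-1}-\Theta^{-1}Y(\rho I+Y^T\Theta^{-1}Y)^{-1}Y^T\Theta^{-1}.
$$

The diagonal blocks of the last term are $O(1/\rho)$, so $\mu^2\Pi K=I-U+O(\delta)$. Put $U_0=D/(2\mu-1)$, so that $\|U_0\|\le4m\eta$. Expanding, and using $\Pi(US)=U(I+D)$ and $\|X^TU_0X\|/\gamma\le2\zeta$, we obtain

$$
(F_1,F_2)=-\mathcal A(U-U_0,B)+O(\delta+\|W\|_\circ), \tag{A6}
$$

where

$$
\mathcal A(U,B)=\Big((2\mu-1)U+2(1-\mu)\Pi(XBX^T),\ \ (3-2\mu)B+2\mu X^TUX/\gamma\Big).
$$

If $\mathcal A(U,B)=(A_1,A_2)$, then

$$
\begin{aligned}
(2\mu-1)\|U\|&\le\|A_1\|+2(1-\mu)(1+\|D\|)\|B\|,\\
(3-2\mu)\|B\|&\le\|A_2\|+2\mu(1+\zeta)\|U\| .
\end{aligned}
$$

Since $(2\mu-1)(3-2\mu)-4\mu(1-\mu)=4\mu-3\ge4\mu_0-3>0$, the operator $\mathcal A$ has an inverse of norm $O(1)$ for small $c$.

Now consider the continuous map

$$
(U,B,W)\mapsto\big((U,B)+\mathcal A^{-1}(F_1,F_2),\ F_3\big)
$$

on the compact convex set

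$$
\|W\|_\circ\le C_1\delta,\qquad \|U-U_0\|+\|B\|\le C_2\delta. \tag{A7}
$$

Choose $C_1$ from the bound on $F_3$, and then $C_2$ from (A6). Finally take $c$ small enough that $(C_1+C_2)\delta\le\eta/2$. The set (A7) then lies in the range where our estimates hold, and is mapped into itself. Brouwer's theorem gives a solution of (A5).

*Step 2: the projection selects $G$.* By (A7), $\Sigma_{ii}=\mu^2+O(\eta)$, and on edges $|\Sigma_{ij}|=\mu^2|U_{ij}|\ge\eta/4$. At all other off-diagonal positions,

$$
|\Sigma_{ij}|=|y_i^Ty_j-K_{ij}|/\rho=O(\zeta^2)<\eta/4 .
$$

Near $\Sigma$, the function $f_\rho$ thus equals $\mathcal L+\frac\rho2\|\Pi^\perp(\cdot)\|_F^2$.

*Step 3: the Hessian is positive definite.* For symmetric $V\ne0$, put

$$
E=\Pi V,\qquad N=\Pi^\perp V,\qquad Q=2\operatorname{tr}(KVTV)+\rho\|N\|_F^2.
$$

By (2), we must show that $\operatorname{tr}(KVKV)<Q$.

Let $P$ project onto the range of $Y$, and put $P^\perp=I-P$. As $F_2=0$, the nonzero eigenvalues of $T$ are $\gamma\mu^{-2}\{1+O(\eta)\}$. By (A4) and (8), $K=\mu^{-1}P+\mu^{-2}P^\perp+O(\eta)$. The quantity $\operatorname{tr}(KVTV)$ is monotone in each of the positive semidefinite matrices $K$ and $T$, so

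$$
Q\ge\{1-O(\eta)\}\frac{\gamma}{\mu^3}\left\{2\|PVP\|_F^2+\frac2\mu\|P^\perp VP\|_F^2+\frac{\|PNP\|_F^2+2\|P^\perp NP\|_F^2}{1-\mu}\right\}.
$$

Apply $\|A\|_F^2/\alpha+\|A'\|_F^2/\beta\ge\|A-A'\|_F^2/(\alpha+\beta)$ to each of the two blocks. The expression in large braces is at least

$$
\frac{\|PEP\|_F^2}{3/2-\mu}+2\|P^\perp EP\|_F^2\ge\frac{\|EP\|_F^2}{3/2-\mu}.
$$

Since $E^2$ is block diagonal and $\mu^2\Pi T=\mu^2\Pi K=I+O(\eta)$,

$$
\gamma\|EP\|_F^2\ge\{1-O(\eta)\}\mu^2\operatorname{tr}(E^2\,\Pi T)\ge\{1-O(\eta)\}\|E\|_F^2 .
$$

Hence $\|E\|_F^2\le\{\mu^3(3/2-\mu)+O(\eta)\}Q$. Also $\|N\|_F^2\le Q/\rho$, so $Q>0$. It follows that

$$
\operatorname{tr}(KVKV)\le\{\mu^{-4}+O(\eta)\}(\|E\|_F^2+\|N\|_F^2)\le\left\{\frac{3/2-\mu}{\mu}+O(\eta)\right\}Q<Q
$$

for small $c$, because $\mu\ge\mu_0>3/4$. □

To construct $G$ we use the following packing result (Pippenger & Spencer, 1989).

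**Theorem A1.** *For each $m\ge2$ and $\beta>0$ there are $\tau>0$ and $L_0$ with the following property. Let an $m$-uniform hypergraph on $L\ge L_0$ vertices have maximum degree $d>0$ and minimum degree at least $(1-\tau)d$, and let every pair of vertices lie in at most $\tau d$ edges. Then some family of disjoint edges covers at least $(1-\beta)L$ vertices.*

*Proof of Theorem 4.* Colour the graph of $\Sigma_0$ properly with a bounded number of colours. Within a colour class, the $x_i$ are independent and uniform on the unit sphere. For a class of size $p'$, the standard bound for sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1) gives

$$
\Big\|\sum x_ix_i^T-(p'/n)I\Big\|=O_P\{1+(p'/n)^{1/2}\}.
$$

Summing over classes,

$$
\|X^TX/\gamma-I\|=O_P(\gamma^{-1/2}). \tag{A8}
$$

Thus $\nu=\|X^TX\|_F^2/p-1=\gamma\{1+o_P(1)\}$, and (7) proves (a).

For (b), let $\mu_0$ solve (8) at $\rho=(256/27+\epsilon)\gamma$. If $k=0$, apply Lemma A3 with $G$ empty and $\eta$ a small constant.

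Otherwise, by passing to subsequences, assume that $n$ is constant or tends to infinity. In the first case take $m=n$. In the second, take a fixed $m\ge2$ with $k\le(1-\epsilon)p(m-1)/2$. Put $\eta=\eta_0n^{-1/2}$, where $0<\eta_0\le\min\{c/(8m),\epsilon/C,1/2\}$ is fixed. Call a set of $m$ variables *good* if all its pairs satisfy $\eta\le|S_{ij}|\le2\eta$.

The probability $q_n$ that $m$ variables of one colour form a good set is bounded away from zero. For fixed $n$, this holds because unit vectors with all inner products $3\eta/2$ exist, and nearby configurations are good. For $n\to\infty$, it holds because the $n^{1/2}S_{ij}$ converge jointly to independent standard normals. By rotation invariance, conditioning on one of the vectors does not change $q_n$.

Split each colour class into groups of a fixed size $L$, leaving $O(1)$ variables unused. Given $x_i$, the proportion of good sets among the $m$-sets in its group that contain $i$ is a $U$-statistic with mean $q_n$. By Hoeffding (1963), it deviates from $q_n$ by more than $y$ with probability at most $2\exp\{-2\lfloor(L-1)/(m-1)\rfloor y^2\}$. Each pair lies in at most $\binom{L-2}{m-2}$ good sets, a vanishing fraction of $\binom{L-1}{m-1}$ as $L$ grows. So for large fixed $L$, Theorem A1 applies with $\beta=\epsilon/4$ to the good sets of a group, with probability at least $1-\epsilon/4$.

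In each group choose a largest family of disjoint good sets, by a fixed rule that depends only on its Gram matrix. Groups of one colour are independent, so the total number of covered variables has variance $O(p)$. With probability tending to one, at least $(1-3\epsilon/4)p$ variables are covered.

List the chosen sets by colour and then by group. Make the first $\lfloor k/\binom m2\rfloor$ of them cliques, and take one edge from each of fewer than $\binom m2$ further sets to reach exactly $k$ edges. Enough sets are available because $k\le(1-\epsilon)p(m-1)/2$. This defines $G$.

It remains to bound $X^TDX$. For a group $g$, let

$$
R_g=\sum S_{ij}(x_ix_j^T+x_jx_i^T),
$$

where the sum is over pairs within its chosen sets. Then $\|R_g\|_F\le2mL\eta$ and $0\le\operatorname{tr}R_g\le4mL\eta^2$. Rotation invariance gives $\mathbb E R_g=n^{-1}\mathbb E(\operatorname{tr}R_g)I$.

Apart from $O(1)$ edges, $X^TDX$ is a sum of the $R_g$ over an initial segment of each colour class. Within a class the $R_g$ are independent. Doob's maximal inequality in the Frobenius norm therefore bounds all centred partial sums simultaneously by $O_P(\eta p^{1/2})$. Consequently

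$$
\|X^TDX\|/\gamma\le4m\eta^2+O_P(\eta\,n/p^{1/2})\le c\eta/2+o_P(\eta).
$$

The condition $p/n^2\to\infty$ also gives $\gamma^{-1/2}=o(\eta)$. With (A8), this shows that $\zeta\le c\eta$ with probability tending to one. That event does not involve $\rho$, so Lemma A3 applies to all $\rho\ge(256/27+\epsilon)\gamma$ at once. □
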